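# Reward Machines for Equilibrium Design: Optimal Strong Improvements Are Exactly the Non-Negative Left-c.e. Reals

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium design asks how incentives can improve the equilibria of a given game. Najib and Perelli model dynamic incentives by finite-state reward machines with a fixed budget per step. Their strong improvement problem asks how far such a machine can raise the designer's payoff in the worst Nash equilibrium of a mean-payoff game. We determine all possible answers in their model, where strategies are pure, have finite memory, and observe states.

For every positive integer budget, the optimal improvements are exactly the non-negative left-computably enumerable reals. Each of them arises in a two-player concurrent game, where it is also the optimum under subgame-perfect equilibria. Each also arises in a turn-based game with fourteen players. In both classes, no algorithm approximates the optimum within any additive constant, and there is a single game for which comparing it with a rational threshold is undecidable. With one player, the optimum is rational and computable in polynomial time.

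## 1 Introduction

A multi-agent system can be analysed by modelling it as a game and inspecting its equilibria. When some equilibria are undesirable, a designer may be unable to change the rules and yet be able to pay the agents. This is the setting of *equilibrium design* [7].

Najib and Perelli [14] let the payments depend on the history of play. A *reward machine* reads the states of a mean-payoff game and distributes at most $\beta$ units per step, at the designer's expense. If she cannot choose which equilibrium is played, she wants a machine whose worst equilibrium is as good as possible. We call the supremum of what she can gain the *optimal improvement*. Their *strong improvement problem* compares this number with a threshold. They observe that the supremum need not be attained, and propose to approximate it.

This leaves a basic question: what kind of number is the optimal improvement? Values of zero-sum mean-payoff games are rational, and so is the worst equilibrium payoff under any one machine. By trying all machines, the designer can therefore approach the optimum from below. We show that, apart from non-negativity, this is its only general property.

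**Main result (Theorem 8).** *For every integer budget $\beta\geq1$, a real number is the optimal improvement of some game if and only if it is non-negative and is the supremum of a computably enumerable set of rationals. Two-player concurrent games realise all these numbers, and so do turn-based games with fourteen players.*

The constructions are effective, so the optimum cannot be approximated within any additive constant. There is also one finite game whose optimum encodes the halting set. The two-player construction works equally for subgame-perfect equilibria, so non-credible threats are not the cause. The turn-based construction shows that simultaneous moves and unobserved actions are not the cause either. The number two is optimal (Theorem 10).

These results contradict the $\Delta_2^{\mathsf P}$ upper bound stated in [14] for approximate strong improvement. The procedure given there adds the designer as a player and minimises her payoff over all profiles in which the other players are in equilibrium. It thus minimises over machines, whereas the problem requires maximising over them. This objection does not concern the weak variant, which uses the best equilibrium.

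Our proof uses unaccepted offers as memory. An offer that a player has declined still bounds his equilibrium payoff from below, so it carries a number forwards in time. An offer that he could secure later constrains the present, so it carries a number backwards. The shared budget links one offer to the next. Together, these two flows simulate a counter machine and deliver its output as the designer's payoff.

**Related work.** For static subsidies, strong implementation of LTL properties is in PSPACE [7]. Dynamic incentives for agents with temporal-logic goals are studied in [9, 10]. The use of promises that need not be paid in equilibrium is central to $k$-implementation [13].

Ummels and Wojtczak [16] prove that constrained equilibrium existence in mean-payoff games is undecidable for randomised strategies. Our games and strategies are deterministic. In non-cooperative rational synthesis [11], a leader moves in the arena and faces the worst equilibrium of her followers. The strict threshold problem for mean payoffs is decidable with one follower [6], while the problem for $\omega$-automatic preferences is undecidable [4]. Our designer has no moves. For zero-sum games with several mean payoffs, Velner proves undecidability with infinite memory [18], but computability of the optimal value over finite-memory strategies [17]. Our optimum is uncomputable although all memories are finite.

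We borrow the device of guessing zero tests and exposing wrong guesses by accumulated weights from [1, 5]. To evaluate a given machine we use the suspect game of [2] (see also [3]) and results of [19]. The form of our theorem follows the characterisation of entropies of multidimensional subshifts in [8].

## 2 Preliminaries

**Mean-Payoff Games.** A *game* $\mathcal G$ has a finite set $N$ of players, a finite set $\mathrm{St}$ of states, and an initial state. At each state $s$, every player chooses from a finite non-empty set of actions, and the action profile $\vec a$ determines the successor $\mathsf{tr}(s,\vec a)$. There are weight functions $\mathsf w_i:\mathrm{St}\to\mathbb Z$ for $i\in N$, and a *global* weight function $\mathsf w_g:\mathrm{St}\to\mathbb Z$.

A *play* is an infinite sequence of states $s_0s_1\cdots$ that follows the transitions, and a *history* is a finite prefix of a play. The payoff of player $i$ is $\liminf_n\frac1n\sum_{t<n}\mathsf w_i(s_t)$. The global payoff is defined likewise from $\mathsf w_g$.

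A *sink* is a state whose only successor is itself. A game is *turn-based* if at each state at most one player has a choice, and different choices lead to different states.

**Equilibria.** As in [14], a *strategy* is a finite-state transducer that reads states and outputs available actions. The outcome of a strategy profile is therefore ultimately periodic. A profile is a *Nash equilibrium* (NE) if no player gains by changing only his own strategy. It is *subgame-perfect* if its continuation after every history is an NE. A change of action that leaves the successor unchanged has no effect on the other players.

We write $\mathsf{worstNE}(\mathcal G)$ for the infimum of the global payoffs of the NEs. If there is no NE, it is the least global weight.

**Left-c.e. Reals.** A real is *left-computably enumerable* (left-c.e.) if it is the supremum of a set of rationals enumerated by a Turing machine. Such reals need not be computable [15].

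## 3 Reward Machines and Optimal Improvement

**Definition 1 (Reward machine [14]).** For $\beta\in\mathbb N$, a *$\beta$-RM* $\mathcal M$ is a finite-state transducer that reads the states of a play and outputs, at each step, a vector in $\mathbb N^N$ whose entries sum to at most $\beta$.

In the product game $\mathcal G\dagger\mathcal M$, each player's reward is added to his weight, and the total reward is subtracted from the global weight. Players can compute the state of $\mathcal M$ from the history. We therefore identify the plays and strategies of $\mathcal G\dagger\mathcal M$ with those of $\mathcal G$.

**Definition 2 (Optimal improvement).** Let
$$\mathsf{imp}_\beta(\mathcal G)=\sup_{\beta\text{-RM }\mathcal M}\mathsf{worstNE}(\mathcal G\dagger\mathcal M)-\mathsf{worstNE}(\mathcal G).$$
The *strong improvement problem* asks whether $\mathsf{imp}_\beta(\mathcal G)>\Delta$ for a given rational $\Delta$.

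The following example shows the mechanism behind our constructions.

**Example 1.** Let $\beta=1$ and $\lambda>0$. Suppose that the designer wants to exclude a family of plays in which two players receive $(1-\theta/\lambda,\ \theta)$, for $0\le\theta\le\frac12$. On the way to these plays, player 1 declines an offer worth $1-y_0$. This excludes every $\theta>\lambda y_0$.

Player 2 declines a sink at which the designer would pay him $y$ per step. This excludes every $\theta<y$. The whole family is thus excluded when
$$y>\min(\tfrac12,\lambda y_0).$$
At that sink, $1-y$ of the budget remains for a new offer to player 1. If the designer wants this offer to be high, she must in effect multiply $y_0$ by $\lambda$.

## 4 Computing with Rewards

We first encode a left-c.e. real by a simple program. We then translate the program into a network of inequalities like the one in Example 1, and finally turn the network into a game. Throughout this section, $\beta=1$.

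### Programs

**Definition 3 (Ratio program).** A *ratio program* $\Pi$ is a finite directed graph with an initial node. It acts on variables $X_0,\dots,X_5$, all initially $1$. There are three kinds of node.

- $\mathsf{mul}(j,m)$, with $0\le j\le5$ and $m\in\{1,2,3\}$, multiplies $X_j$ by $m$ and has one successor.
- $\mathsf{report}(j)$, with $1\le j\le5$, emits $X_0/X_j$ and has one successor.
- A *branch* has two distinct successors.

We require that:

- **(P1)** the program begins with $\mathsf{mul}(1,1),\dots,\mathsf{mul}(5,1)$;
- **(P2)** every cycle contains a node $\mathsf{mul}(0,\cdot)$;
- **(P3)** every predecessor of a report is a node $\mathsf{mul}(0,\cdot)$.

For an infinite path $\rho$ from the initial node, let $v(\rho)$ be the infimum of $1$ and all numbers emitted on $\rho$. Put $\mathsf{val}(\Pi)=\sup_\rho v(\rho)$.

**Lemma 1.** *From a Turing machine enumerating $E\subseteq\mathbb Q\cap[0,1]$, one can compute a ratio program with value $1-\alpha/2$, where $\alpha=\sup(E\cup\{0\})$.*

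*Proof.* Write $x_j=X_0/X_j$ for $j\geq1$. The instruction $\mathsf{mul}(j,m)$ divides $x_j$ by $m$. Executing $\mathsf{mul}(i,m)$ for all $i\neq j$ multiplies $x_j$ by $m$. Neither operation changes the other ratios.

Let $D$ be the set of numbers $2^a3^b$, with $a,b\in\mathbb Z$, that are at least $1-e/2$ for some $e\in E$. This set is computably enumerable. The numbers $2^a3^b$ are dense in the positive reals, so $\inf(D\cup\{1\})=1-\alpha/2$.

Equip counter machines with write-only commands that multiply or divide $x_5$ by $2$ or $3$, or emit $x_5$. By Minsky's step-by-step simulation of Turing machines [12], we can compute a deterministic two-counter machine that starts with zero counters, runs forever, and emits exactly the elements of $D$.

Represent its first counter $c$ by $(x_1,x_2)=(2^c,2^{-c})$. Increments use the operations above. Replace the instruction "if $c=0$, jump; otherwise decrement" by a branch.

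- On the zero side, report $x_2$ and jump. This emits $1$ if $c=0$, and at most $\frac12$ if $c>0$.
- On the other side, decrement and report $x_1$. This emits at least $1$ if $c$ was positive, and $\frac12$ if it was zero.

Treat the second counter in the same way with $x_3,x_4$.

The path that always guesses correctly has value $1-\alpha/2\geq\frac12$. Every other path emits at most $\frac12$ at its first wrong guess. To obtain (P1)–(P3), insert $\mathsf{mul}(0,1)$ before every node and prepend the five initial instructions. ∎

### Networks

A *relay* $k\xrightarrow{\lambda}l$ is a node with an input register $k$, an output register $l$, and a factor $\lambda$. Each relay is either *forward* or *backward*.

**Construction 1 (Program to network).** The *short network* of $\Pi$ has registers $0,\dots,5$. The *long network* also has registers $0',\dots,5'$. Keep the branches of $\Pi$, and replace each other instruction by a block of consecutive relays:

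| Instruction | Type | Short network | Long network |
|---|---|---|---|
| $\mathsf{mul}(j,m)$, $j\ge1$ | forward | $j\xrightarrow{1/m}j$ | $j\xrightarrow{1/m}j'$, then $j'\xrightarrow{1}j$ |
| $\mathsf{report}(j)$ | forward | $j\xrightarrow{1}0$ | $j\xrightarrow{1}0$, then $j\xrightarrow{1}0'$ |
| $\mathsf{mul}(0,m)$ | backward | $0\xrightarrow{m}0$ | $0'\xrightarrow{1}0$, then $0\xrightarrow{m}0'$ |

Finally, prepend a backward relay with input $0$, factor $1$, and no output. This is the *root*.

A relay is backward exactly when its input is $0$ or $0'$. Backward factors are at least $1$, and all factors are at least $\frac13$.

An *occurrence* is a finite path from the root to a relay. It inherits the attributes of that relay, and $\lambda_h$ denotes the factor of occurrence $h$.

Let $h$ have input $k$, and fix an infinite path through $h$. An occurrence $u\neq h$ on this path is *visible from $h$* if it has output $k$ and one of the following holds:

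- $u$ precedes $h$;
- $h$ is backward, $u$ follows $h$, and no backward relay with output $k$ lies strictly between them.

**Definition 4 (Labellings).** A *labelling* assigns a rational $y(h)\in[0,1]$ to each occurrence $h$. We call $u$ *good for $h$* if the output of $u$ is the input of $h$ and $y(h)>\lambda_hy(u)$.

An occurrence $h$ is *broken* if $y(h)\le\frac12$ and, on some infinite path through $h$, no visible occurrence is good for $h$.

A labelling is *secure* if all but finitely many labels are $1$, and every $h$ with $y(h)\le\frac12$ satisfies the following.

- If $h$ is forward, some earlier occurrence is good for $h$.
- If $h$ is backward with input $k$, every infinite path through $h$ has a later forward occurrence $u$ such that $u$, and all backward occurrences with output $k$ strictly between $h$ and $u$, are good for $h$.

The next two lemmas hold for both networks.

**Lemma 2.** *If a labelling takes finitely many values and has no broken occurrence, then $y(\mathrm{root})\geq\mathsf{val}(\Pi)/2$.*

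*Proof.* Fix an infinite path $\rho$ and put $v=v(\rho)$. Give each occurrence on $\rho$ a *nominal value* $\nu(h)\le\frac12$ as follows.

- In a block of $\mathsf{mul}(j,m)$ with $j\geq1$, or of $\mathsf{report}(j)$, let $\nu(h)=1/(2X_j)$, with $X_j$ taken after the instruction.
- In a block of $\mathsf{mul}(0,m)$, let $\nu(h)=v/(2X_0)$, with $X_0$ taken before the instruction.
- Let $\nu(\mathrm{root})=v/2$.

We claim that
$$\lambda_h\nu(u)\geq\nu(h)\quad\text{whenever $u$ is visible from $h$.}\tag{1}$$

Suppose that $h$ is forward, with input $j$ or $j'$. Then $u$ is an earlier relay in a block of $\mathsf{mul}(j,\cdot)$. If $h$ begins a block of $\mathsf{mul}(j,m)$, then $\nu(u)\geq m\nu(h)$ and $\lambda_h=1/m$. Otherwise $\lambda_h=1$, and (1) holds because $X_j$ never decreases.

Suppose that $h$ is backward. Every $u$ with output $0$ or $0'$ has $\nu(u)\geq v/(2X_0)$, where $X_0$ is taken before the instruction of $u$. For reports, this is because $X_0/X_j\geq v$.

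If $h$ ends a block of $\mathsf{mul}(0,m)$, then a visible $u$ lies no later than the next block of $\mathsf{mul}(0,\cdot)$. Hence $\nu(u)\geq\nu(h)/m$, while $\lambda_h=m$. The root is the same case with $m=1$. If $h$ is the first relay of a long block, then $u$ lies no later than that block, so $\nu(u)\geq\nu(h)$. This proves (1).

Call $h$ *low* if $y(h)\le\nu(h)$. A low $h$ is not broken, so some $u$ visible on $\rho$ has $y(h)>\lambda_hy(u)$. By (1), $u$ is also low.

If $h$ is forward, then $u$ is an earlier forward occurrence. So there is no first low forward occurrence, and hence none at all. If $h$ is backward, then $y(u)<y(h)$. So no low occurrence has the least label among low occurrences. As there are finitely many labels, nothing is low.

Thus $y(\mathrm{root})>v(\rho)/2$ for every $\rho$. ∎

**Lemma 3.** *For every $c>\mathsf{val}(\Pi)/2$, there is a secure labelling with $y(\mathrm{root})<c$.*

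*Proof.* If $\mathsf{val}(\Pi)=1$, label the root slightly above $\frac12$ and everything else by $1$. Otherwise, choose a rational $v$ with $\mathsf{val}(\Pi)<v<\min(1,2c)$.

Every infinite path emits a number below $v$. Cut each path after the block of the first such report. By König's lemma, the remaining tree $T$ is finite. Number the positions along paths from $0$, and let $H$ exceed every position in $T$.

Define $\nu$ on $T$ as in Lemma 2, using the present $v$. Choose a rational $\eta>1$ with $\eta^{2H}\le2$ and $\eta^{2H}v/2<c$. For $h\in T$ at position $t$, put
$$y(h)=\begin{cases}\nu(h)\,\eta^{t}&\text{if $h$ is forward,}\\ \nu(h)\,\eta^{2H-t}&\text{if $h$ is backward.}\end{cases}$$
Label all other occurrences by $1$. All labels lie in $[0,1]$, and $y(\mathrm{root})<c$.

Let $h\in T$ be forward. If it lies in one of the five initial blocks, then $y(h)>\frac12$. Otherwise, by (P1), there is a latest earlier occurrence $u$ whose output is the input of $h$. It has $\lambda_h\nu(u)=\nu(h)$ and a smaller exponent of $\eta$, so it is good for $h$.

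Let $h\in T$ be backward with input $k$, and fix an infinite path through $h$. The report at which this path is cut comes after $h$ and contains a relay $u$ with output $k$. At all instructions after that of $h$, the variable $X_0$ has grown by a factor of at least $\lambda_h$. Therefore, with the variables taken at the report,
$$\nu(u)=\frac1{2X_j}<\frac v{2X_0}\le\frac{\nu(h)}{\lambda_h}.$$
Every backward $u'$ between $h$ and $u$ also has $\lambda_h\nu(u')\le\nu(h)$. This includes the case where $u'$ is in the block of $h$, since then $\lambda_h=1$. The exponents of $\eta$ at $u$ and $u'$ are smaller than at $h$. So all these occurrences are good for $h$. ∎

### Games

Fix an integer $C\geq1$. Both of our games contain a copy of the network. Each relay has its own *offer sink* and its own *pool*, and a play that enters either never returns to the network.

A pool consists of two cycles of length $12$ that share a single state, the *hub*. An ultimately periodic play that remains in the pool has *parameter* $\theta$ if it takes the second cycle in a fraction $2\theta$ of its rounds. Every rational $\theta\in[0,\frac12]$ arises. An *$(h,\theta)$-play* follows occurrence $h$, enters its pool, and remains there with parameter $\theta$.

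We specify pool payoffs as affine functions of $\theta$. In every case, twelve times their values at $0$ and at $\frac12$ are integers. We place these integers on one non-hub state of the first and second cycle, respectively, and give the other pool states weight $0$.

The global payoff is $C(2-4\theta)$ in the pool of the root, and $0$ in every other pool. All states outside the pools have global weight $2C+1$.

Each non-root relay has two distinct designated players, its *recipient* and its *partner*. They connect machines with labellings in both directions.

- **Machine to labelling.** Given $\mathcal M$, let $1-y(h)$ be the recipient's mean reward when play enters the offer sink after $h$. By the budget, the partner's mean reward there is at most $y(h)$. Give the root an arbitrary rational label in $[0,\frac12]$. We say that $y$ is *induced* by $\mathcal M$. It is rational and takes finitely many values, since $\mathcal M$ is finite.
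- **Labelling to machine.** Given a secure $y$, the machine $\mathcal M_y$ pays only at non-root offer sinks. After $h$, it periodically gives its one unit to the partner in a fraction $y(h)$ of the steps, and to the recipient in the rest. Finitely many states suffice, since almost all labels are $1$.

**Definition 5 (Realisation).** A game of this form *realises* the network if:

- **(R1)** whenever $h$ is broken in a labelling $y$ induced by $\mathcal M$, some $(h,y(h))$-play is an NE outcome of $\mathcal G\dagger\mathcal M$;
- **(R2)** whenever $y$ is secure and an $(h,\theta)$-play is an NE outcome of $\mathcal G\dagger\mathcal M_y$, the occurrence $h$ is the root and $\theta<y(h)$.

**Lemma 4.** *Suppose that $\mathcal G$ realises a network of $\Pi$ and that $\mathsf{val}(\Pi)>0$. Then every $\mathcal G\dagger\mathcal M$ has an NE, $\mathsf{worstNE}(\mathcal G)=0$, and*
$$\mathsf{imp}_1(\mathcal G)=2C(1-\mathsf{val}(\Pi)).$$
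*If the equilibria in (R1) can be chosen subgame-perfect, the same holds with subgame-perfect equilibria in place of NEs.*

*Proof.* Fix $\mathcal M$ and a rational $0\le\theta<\mathsf{val}(\Pi)/2$. By Lemma 2, the induced labelling with root label $\theta$ has a broken occurrence. By (R1), some equilibrium remains either in the root pool with parameter $\theta$, or in another pool. In both cases its global payoff is at most $C(2-4\theta)$. Letting $\theta$ approach $\mathsf{val}(\Pi)/2$ gives
$$\mathsf{worstNE}(\mathcal G\dagger\mathcal M)\le2C(1-\mathsf{val}(\Pi)).$$

Conversely, take $c>\mathsf{val}(\Pi)/2$ and the labelling $y$ of Lemma 3. Under $\mathcal M_y$, an outcome that does not remain in a pool has global payoff at least $2C$. By (R2), every other equilibrium outcome has global payoff above $C(2-4c)$. Letting $c$ approach $\mathsf{val}(\Pi)/2$ gives the matching lower bound.

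The machine that pays nothing induces label $1$ at every non-root occurrence. With label $\frac12$, the root is then broken, so $\mathcal G$ has an equilibrium with global payoff $0$. All global weights are non-negative, so $\mathsf{worstNE}(\mathcal G)=0$.

The upper bounds use only the equilibria of (R1), and the lower bounds hold for all NEs. This gives the last claim. ∎

**Construction 2 (Short network to two-player game).** Player 1 is always the recipient, and player 2 the partner. We write their weights as pairs. Add the sinks
$$\bot=(-30,-30),\qquad\top=(30,30),\qquad f_j=(0,\,2-4j)\quad(1\le j\le5).$$
The offer sink of $k\xrightarrow{\lambda}l$ has weights $(4l,-4k)$. The offer sink of the root is a copy of $\bot$. A relay with input $k$ and factor $\lambda$ has pool payoffs
$$p(\theta)=(4k+1-\theta/\lambda,\ -4k+\theta).$$

Each network node becomes a state at which player 1 chooses a row and player 2 a column. Let $n$ be the next node, $o$ the offer sink, and $P$ the hub of the pool. The successors are:
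$$
\underset{\mathsf{mul}(j,m),\ j\geq1}{\begin{pmatrix}n&\bot&\bot&\bot\\ \bot&P&o&\bot\\ o&n&\top&\bot\\ \bot&\bot&f_j&n\end{pmatrix}}
\qquad
\underset{\text{report}}{\begin{pmatrix}n&\bot&\bot\\ \bot&P&o\\ o&n&\top\\ o&o&\bot\end{pmatrix}}
\qquad
\underset{\text{backward}}{\begin{pmatrix}n&\bot&\bot\\ \bot&P&o\\ \bot&n&\bot\\ o&o&o\end{pmatrix}}
$$
Branches and hubs use a $2\times2$ matrix with their two successors on the diagonal and $\bot$ elsewhere. Finally, extend every matrix by one row and one column, with $\top$ in the new *corner* and $\bot$ in the other new cells.

**Lemma 5.** *Construction 2 realises the short network, and the equilibria in (R1) can be chosen subgame-perfect.*

*Proof of (R1).* Let $h$ be broken, as witnessed by the path $\rho$. Let $k$ be its input and $\lambda$ its factor, and put $\theta=y(h)$. Thus
$$1-y(u)\le1-\theta/\lambda\quad\text{for every $u$ visible from $h$ on $\rho$.}\tag{2}$$

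At every history not specified below, the players choose the corner. Such a choice is stable, since any unilateral deviation leads to $\bot$. Deviations to $\bot$ are unprofitable in all the cases below, so we omit them.

*The continuation after $h$.* We first define play when $h$ is followed by its next node. Let $u$ be the first backward occurrence after $h$ on $\rho$, which exists by (P2). By (P3), a report can lie strictly between $h$ and $u$ only if it immediately follows $h$.

The players follow $\rho$ to $u$, using diagonal cells at branches and cell $(4,4)$ at forward multiplications. At $u$ they use cell $(4,3)$, which leads to its offer sink. Player 1 obtains $1-y(u)$, and player 2 obtains at least $0$. The only deviation is by player 2 to some $f_j$, which yields at most $3-4j<0$.

If a report $r$ immediately follows $h$, the players use cell $(1,1)$ there when $y(r)\geq y(u)$, and cell $(4,1)$ otherwise. Player 1 thus receives the better of his two alternatives, and player 2 can change the successor only to $\bot$.

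This continuation is subgame-perfect and gives player 1 at most $1$. If $h$ is backward, then $u$ and $r$ are visible, so by (2) it gives him at most $1-\theta/\lambda$.

*The main play.* The players follow $h$, using diagonal cells at branches. At earlier relays they use cell $(1,1)$, except at $\mathsf{mul}(j,m)$ with $j>k$, where they use cell $(4,4)$. At $h$ they use cell $(2,2)$. They then follow a periodic schedule in the pool with parameter $\theta$.

Rewards are non-negative, so their payoffs are at least $p(\theta)$. Note that $p_1(\theta)\geq4k-\frac12$. We check the deviations.

- At an earlier cell $(1,1)$, player 1 can take the offer of an occurrence $u'$ with output $l\le k$, worth $4l+1-y(u')$. If $l<k$, this is at most $4k-3$. If $l=k$, it is at most $p_1(\theta)$ by (2).
- At an earlier cell $(4,4)$, player 2 can reach $f_j$ with $j>k$. This yields at most $3-4j<-4k$.
- At $h$, player 2 can reach the offer sink. This yields at most $-4k+y(h)=p_2(\theta)$.
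- At $h$, player 1 can reach the continuation above. If $h$ has output $0$, he can also take its offer, worth $1-\theta$. For forward $h$ we have $k\geq1$, and both options yield at most $1<p_1(\theta)$. For backward $h$ we have $k=0$ and $\lambda\geq1$, and both yield at most $1-\theta/\lambda=p_1(\theta)$.

The profile is therefore subgame-perfect. It has finite memory, since it tracks only finite paths and a periodic schedule.

*Proof of (R2).* Consider an NE of $\mathcal G\dagger\mathcal M_y$ whose outcome is an $(h,\theta)$-play. Let $k$ and $\lambda$ be the input and factor of $h$. The payoffs are exactly $p(\theta)$, and the pool is entered through cell $(2,2)$.

If $h$ is not the root and $\theta<y(h)$, then player 2 gains by moving to the offer sink. It remains to exclude $\theta\geq y(h)$. In that case $y(h)\le\frac12$, so security applies to $h$. Moreover, the offer of any $u$ good for $h$ gives player 1
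$$4k+1-y(u)>4k+1-\theta/\lambda=p_1(\theta).$$

Suppose that $h$ is forward. Some earlier occurrence $u$, necessarily of $\mathsf{mul}(k,\cdot)$, is good for $h$. The outcome passes $u$ through cell $(1,1)$, $(3,2)$ or $(4,4)$. In the first case, player 1 gains by taking the offer. In the second, player 2 gains by moving to $\top$. In the third, player 2 gains by moving to $f_k$.

Suppose that $h$ is backward. Player 1 deviates at $h$ to the next node. Player 2's strategy is deterministic, so player 1 can answer each column as follows.

- If the column contains $\top$, he takes it.
- Otherwise, he takes the offer at a report that is good for $h$, or at a backward relay.
- In every remaining case, he continues in the network.

The matrices show that these answers are always available. By (P2), a sink is reached after boundedly many steps. If he takes the offer of a backward relay, then no good report lies between $h$ and that relay, so the relay is good by security. In all cases he gains, a contradiction. ∎

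Construction 2 relies on different action profiles having the same successor. The next construction removes this feature by using one player per register.

**Construction 3 (Long network to turn-based game).** The players are the twelve registers, a *navigator*, and a *broker*. The recipient of a relay is its output register, and the partner is the broker.

At a branch or hub, the navigator proposes one of the two successors. At the next state, the broker either confirms the proposal or moves to a sink $\bot$. In a pool, the confirmation state counts as part of the corresponding cycle.

A forward relay is controlled by its output register, and a backward relay by its input register. The controller chooses between the next node and a *side state*. At the side state, the broker chooses between the offer sink and the pool.

Outside the pools, register players have weight $2$ and the other two players have weight $0$, with these exceptions.

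- At $\bot$, the navigator and the broker have weight $-1$.
- At the offer sink of $k\xrightarrow{\lambda}l$, player $k$ has weight $-2$ and player $l$ has weight $0$. In the long network, $k\neq l$.
- At the offer sink of the root, player $0$ has weight $-2$ and the broker has weight $-1$.

In a pool with input $k$ and factor $\lambda$, player $k$ receives $1-\theta/\lambda$. The other register players receive $3$, the broker receives $\theta$, and the navigator receives $0$.

**Lemma 6.** *Construction 3 realises the long network.*

*Proof of (R1).* Take $h,\rho,k,\lambda$ and $\theta=y(h)$ as in the previous proof, so that (2) holds. Let the players follow an $(h,\theta)$-play. A first departure from it identifies the deviator.

A deviation by the broker leads at once to $\bot$ or to the offer sink of $h$. It gives him at most $\theta$.

After any other deviation, except one by player $k$ at $h$, the broker moves to a sink at his first opportunity. A deviating navigator then receives at most $0$, and a register player other than $k$ receives at most $3$. Neither gains.

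If $k$ deviates before $h$, he reaches the offer sink of a relay $u$ that he controls. If $u$ is backward, he receives at most $-1<1-\theta/\lambda$. If $u$ is forward, he receives $1-y(u)$, and (2) applies.

Finally, $k$ can deviate at $h$ only if $h$ is backward. The others then follow $\rho$ to the next backward relay with output $k$, which exists by (P2). Its controller is not $k$, and moves to the side state. The broker chooses the offer sink at any side state. Whether or not $k$ leaves the network earlier, he receives at most $-1$, or $1-y(u)$ for a visible $u$. By (2), he does not gain.

All these strategies have finite memory.

*Proof of (R2).* Consider an NE of $\mathcal G\dagger\mathcal M_y$ whose outcome is an $(h,\theta)$-play, where $h$ has input $k$ and factor $\lambda$. If $h$ is not the root and $\theta<y(h)$, the broker gains by choosing the offer sink. So suppose that $\theta\geq y(h)$, in which case security applies to $h$.

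Player $k$ receives $1-\theta/\lambda\le1$. If play instead enters the side state of an occurrence $u$ good for $h$, he receives $1-y(u)$, $2$ or $3$. Each is strictly better.

If $h$ is forward, some earlier occurrence is good for $h$. It is forward with output $k$, so $k$ controls it and has a profitable deviation.

If $h$ is backward, let $k$ continue at $h$. Afterwards, let him move to the side state exactly at forward occurrences that are good for $h$. These have labels below $1$, so there are finitely many, and the strategy has finite memory.

By security, play leaves the network. If it moves directly to $\bot$, player $k$ receives $2$. Otherwise it enters the side state of some occurrence $u$.

If $k$ controls $u$, then $u$ is good. If he does not, then $k$ is not the input of $u$. If $k$ is not its output either, he receives at least $2$. In the remaining case, $u$ is backward with output $k$, and no good forward occurrence lies between $h$ and $u$. So $u$ is good by security.

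In every case player $k$ gains, a contradiction. ∎

## 5 Characterising Optimal Improvements

For the converse direction, we need to evaluate a given machine. The following lemma is proved in the Appendix by standard methods.

**Lemma 7.** *For every game $\mathcal G$, the number $\mathsf{worstNE}(\mathcal G)$ is rational and can be computed from $\mathcal G$.*

**Theorem 8.** *Fix an integer $\beta\geq1$. For a real number $x$, the following are equivalent.*

1. *$x$ is non-negative and left-c.e.*
2. *$x=\mathsf{imp}_\beta(\mathcal G)$ for some game $\mathcal G$.*
3. *$x=\mathsf{imp}_\beta(\mathcal G)$ for some two-player game $\mathcal G$.*
4. *$x=\mathsf{imp}_\beta(\mathcal G)$ for some turn-based game $\mathcal G$ with fourteen players.*

*Moreover, given an integer $C\geq1$ and a Turing machine enumerating $E\subseteq\mathbb Q\cap[0,1]$, one can compute games as in 3 and 4 for $x=C\sup(E\cup\{0\})$. They satisfy $\mathsf{worstNE}(\mathcal G)=0$ and have an NE under every $\beta$-RM. The two-player game has the same optimal improvement when subgame-perfect equilibria replace NEs.*

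*Proof.* Statements 3 and 4 each imply 2. Assume 2. The machine that pays nothing shows that $x\geq0$. By Lemma 7, we can enumerate all $\beta$-RMs and compute the rational improvement achieved by each. Their supremum is $x$, which proves 1.

Every $x$ as in 1 has the form $C\alpha$, with $\alpha=\sup(E\cup\{0\})$ for suitable $C$ and $E$. It therefore remains to prove the effective statement.

Let $\beta=1$. Lemma 1 gives a program of value $1-\alpha/2$. By Lemmas 4, 5 and 6, both games have the stated properties, and their optimal improvement is
$$2C\bigl(1-(1-\alpha/2)\bigr)=C\alpha.$$

For general $\beta$, multiply all players' weights by $\beta$ and use global weight $2C+\beta$ outside the pools. Measure the players' payoffs and rewards in units of $\beta$, and let $\mathcal M_y$ pay $\beta$ at a time. The proofs of Lemmas 4–6 then apply unchanged. ∎

**Corollary 9.** *Fix an integer $\beta\geq1$. The following hold for two-player games, and also for turn-based games with fourteen players.*

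1. *The strong improvement problem is $\Sigma^0_1$-complete.*
2. *For every integer $C\geq1$, no algorithm distinguishes $\mathsf{imp}_\beta(\mathcal G)=0$ from $\mathsf{imp}_\beta(\mathcal G)=C$.*
3. *There is a single game $\mathcal G^*$ for which $\{\Delta\in\mathbb Q:\mathsf{imp}_\beta(\mathcal G^*)>\Delta\}$ is undecidable.*
4. *For this game, no computable function of $n$ bounds the number of machine states needed to come within $1/n$ of the optimum.*

*Proof.* Membership in $\Sigma^0_1$ follows from Lemma 7. For hardness and for item 2, let $E=\{1\}$ if a given Turing machine halts, and $E=\varnothing$ otherwise.

For item 3, apply Theorem 8 to $x=\sum_{e\in K}4^{-e-1}$, where $K\subseteq\mathbb N$ is the halting set. Comparisons with rationals would give arbitrarily precise approximations of $x$, and these decide $K$.

A bound as in item 4 would also give such approximations, by applying Lemma 7 to the finitely many machines within the bound. ∎

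Item 2 covers the strong $\varepsilon$-improvement problem of [14], in which each worst equilibrium payoff is replaced by a value within $\varepsilon$ of it. With $C>4\varepsilon$ and $\Delta=C/2$, an algorithm for that problem would distinguish the two cases.

Finally, we show that a second player is necessary.

**Theorem 10.** *For one-player games and integer $\beta\geq1$, the number $\mathsf{imp}_\beta(\mathcal G)$ is rational and computable in polynomial time.*

*Proof.* For each reachable strongly connected component $S$ that contains a cycle, let $R_S$ be the set of pairs of mean weights $(\mathsf w_1,\mathsf w_g)$ of circulations of total mass one in $S$. The payoff pairs of ultimately periodic plays ending in $S$ form a dense subset of $R_S$. Let $\mu$ be the player's optimal payoff in $\mathcal G$, and put
$$\gamma=\sup\{g-z:\ (w,g)\in R_S\text{ for some }S,\ 0\le z\le\beta,\ w+z>\mu\}.$$
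We show that $\gamma=\sup_{\mathcal M}\mathsf{worstNE}(\mathcal G\dagger\mathcal M)$. The NE outcomes are the player's optimal ultimately periodic plays.

If $\mathcal M$ raises his optimum above $\mu$, an optimal play has global payoff at most $\gamma$ by definition. Otherwise, an optimal play of $\mathcal G$ remains optimal. Its global payoff is again at most $\gamma$, as we see by letting $z$ tend to $0$.

Conversely, approximate a feasible triple $(w,g,z)$ by an ultimately periodic play and a rational reward rate, preserving $w+z>\mu$. Pay at that rate along the play, and stop paying forever after any departure. This play is then the unique NE outcome.

For each $S$, linear programming decides whether the constraints defining $\gamma$ are feasible. If they are, replacing $>$ by $\geq$ does not change the supremum. Finally, $\mathsf{worstNE}(\mathcal G)$ is the least $g$ such that $(\mu,g)$ lies in some $R_S$, since that minimum is attained by a simple cycle. So $\mu$, $\gamma$ and $\mathsf{worstNE}(\mathcal G)$ are all given by linear programs of polynomial size. ∎

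## 6 Conclusion

We have characterised what budgeted finite-state incentives can gain against the worst equilibrium of a mean-payoff game. Each machine can be evaluated exactly, so a search through all machines converges to the optimum. With two players, that limit can be any non-negative left-c.e. real, and no general method can tell when the search is close to it. The same holds in turn-based games with fourteen players.

**Future work.** We have not determined the least number of players needed in turn-based games, or whether that result extends to subgame-perfect equilibria. Lemma 2 uses the finiteness of the reward machine, so infinite-memory incentives require a separate analysis. Randomised equilibria are also outside the scope of our results.

## A Appendix

### Proof of Lemma 7

We use the following result of [19, Section 3]. Consider a finite turn-based zero-sum game between Eve and Adam with rational weight vectors. Eve has a finite-memory strategy ensuring non-negative mean payoff in every dimension if and only if, for every memoryless strategy of Adam, the remaining graph has a reachable closed walk with non-negative total weight in every dimension.

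Let $\mathrm{Susp}(s,\vec a,s')$ be the set of players $i$ who have an available action $a_i'$ with $\mathsf{tr}(s,(\vec a_{-i},a_i'))=s'$. For non-empty $S\subseteq N$, let $\mathrm{Cap}(s,S)$ be the set of $p\in\mathbb Q^N$ for which some profile $\vec\sigma$, started at $s$, holds each $i\in S$ to at most $p_i$ whatever he plays against $\vec\sigma_{-i}$.

The suspect game [2] has positions $(s,S)$. Eve chooses $\vec a$, and Adam moves to a position $(s',S\cap\mathrm{Susp}(s,\vec a,s'))$ whose second component is non-empty. In dimension $i$, give this round weight $p_i-\mathsf w_i(s)$ if $i\in S$, and $0$ otherwise.

Strategy profiles correspond to Eve's finite-memory strategies. The plays in which $i$ remains a suspect forever are exactly those that he can produce alone. Hence $p\in\mathrm{Cap}(s,S)$ if and only if Eve wins from $(s,S)$ with finite memory.

The set of suspects is constant on a closed walk. The walk is therefore non-negative exactly when its mean $\mathsf w_i$-weight is at most $p_i$ for each suspect $i$. The frequency vectors of closed walks using exactly a strongly connected edge set $F$ are the strictly positive rational circulations on $F$ of total mass one. There are finitely many such sets $F$, and finitely many memoryless strategies of Adam. So $\mathrm{Cap}(s,S)$ is effectively definable in linear arithmetic over $\mathbb Q$.

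Now consider an ultimately periodic run of pairs $(s,\vec a)$ from the initial state, with payoff vector $p$. It is generated by an NE if and only if
$$p\in\mathrm{Cap}\bigl(s',\mathrm{Susp}(s,\vec a,s')\bigr)$$
for every pair $(s,\vec a)$ on the run and every $s'\neq\mathsf{tr}(s,\vec a)$ that has a suspect.

The condition is necessary because the continuation of the NE depends only on the state history, and must deter all suspects. It is sufficient because the players can follow the run and, at the first unexpected state, switch to one of finitely many witnessing profiles.

The condition depends only on $p$ and on the set of pairs used. We can enumerate the possible edge sets of the prefix and of the period, and describe the period by a positive circulation as above. The set of global payoffs of NEs is thus effectively definable in linear arithmetic over $\mathbb Q$.

By quantifier elimination, this bounded set is a computable finite union of intervals of $\mathbb Q$ with rational endpoints. We can decide whether it is empty and, if it is not, compute its infimum. In either case we obtain $\mathsf{worstNE}(\mathcal G)$. ∎
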